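# Bootstrapping Without an Enhancer: Exact Regret Exponents for Min–Max Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based policy optimization (PbPO) improves a language model through a min–max game against a reward model (RM), while a second policy, the enhancer, collects exploratory data. The game has a constrained form, used in theory, and a penalized form, used in practice. We ask how much the game explores when the enhancer is removed, and determine its worst-case regret over $K$ episodes up to logarithmic factors. With a tabular RM, the best-tuned constrained game has regret $K^{1/2}$ and the best-tuned penalized game has regret $K^{3/5}$. With a linear RM the ranking reverses, and the rates are $K$ and $K^{2/3}$. For the penalized game, the upper and lower bounds match at every value of the penalty weight. Both games have regret $K^{1/2}$ with the enhancer, so these exponents give the exact cost of removing it.

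## 1 Introduction

Online reinforcement learning from human feedback (RLHF) alternates between collecting preferences and updating a policy. In PbPO (Jia 2025), each update maximizes the worst-case improvement over the previous policy. Each comparison pairs a response of the previous policy with a response of an enhancer trained to maximize uncertainty.

Jia describes the min–max update as a second source of exploration, and reports an ablation in which both responses come from the previous policy. The regret analysis, however, obtains all of its exploration from the enhancer. It also treats only the constrained game, whereas the experiments use a Lagrangian relaxation. Since the enhancer is an additional language model, retrained in every episode, we ask: *how much does the min–max update explore by itself?*

The update can explore only because the equilibrium of the game may be mixed. Once the policy is deterministic, its two responses coincide and learning stops. We show that the way this randomness runs out depends on both the game and the RM class (Table 1).

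| Regret | No enhancer, tabular RM | No enhancer, linear RM | With enhancer |
|---|---|---|---|
| Constrained game | $\widetilde\Theta(K^{1/2})$ | $\Theta(K)$ | $\widetilde\Theta(K^{1/2})$ (Jia 2025) |
| Penalized game | $\widetilde\Theta(K^{3/5})$ | $\widetilde\Theta(K^{2/3})$ | $\widetilde\Theta(K^{1/2})$ |

*Table 1: Worst-case dependence on $K$ under the best confidence radius or the best constant penalty weight.*

Our contributions are:

1. We determine the regret of the penalized game at every weight $\beta$. Up to logarithms and truncation at $K$, it is $\beta^{-1/2}+K\beta^{1/3}$ for tabular RMs and $\beta^{-1/2}+K\beta^{1/4}$ for linear RMs.
2. We show that the constrained game has the optimal exponent for tabular RMs, but linear regret at every radius for a two-dimensional linear RM. Each game therefore beats the other polynomially on one class.
3. We show that the penalized game regains the exponent $1/2$ with the enhancer or, for tabular RMs, when the log-likelihood is averaged instead of summed.

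## 2 Problem Formulation

Prompts $x\in\mathcal X$ are drawn from $\mu$, and responses lie in a finite set $\mathcal Y$. The class $\Pi$ contains all policies, and $J(\pi,r)=\mathbb E_{x\sim\mu,\,y\sim\pi(\cdot|x)}[r(x,y)]$. The true RM $r^\star$ belongs to a class $\mathcal G$ of functions with values in $[-B,B]$, where $B\ge2$.

**Optimization objective.** Starting from a base policy $\pi^0$, the learner produces $\pi^1,\pi^2,\dots$. We write
$$g_k=\max_{\pi}J(\pi,r^\star)-J(\pi^k,r^\star),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K g_k .$$

**Preference optimization.** In episode $k$, a prompt $x_k\sim\mu$ is drawn, and $y_k^0,y_k^1$ are drawn independently from $\pi^{k-1}(\cdot|x_k)$. Put $D_kr=r(x_k,y_k^0)-r(x_k,y_k^1)$. The label $o_k$ is Bernoulli with mean $\sigma(D_kr^\star)$, where $\sigma$ is the logistic function. The log-likelihood and the confidence set of radius $\zeta_k>0$ are
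$$L_k(r)=\sum_{s\le k}\big[o_sD_sr-\log(1+e^{D_sr})\big],\qquad \mathcal R_k=\{r\in\mathcal G:L_k(r)\ge\max_{\mathcal G}L_k-\zeta_k\}.$$
We study the constrained update and the penalized update with weight $\beta_k>0$:
$$\pi^k\in\arg\max_{\pi\in\Pi}\ \min_{r\in\mathcal R_k}\ J(\pi,r)-J(\pi^{k-1},r),\tag{C}$$
$$\pi^k\in\arg\max_{\pi\in\Pi}\ \min_{r\in\mathcal G}\ J(\pi,r)-J(\pi^{k-1},r)-\beta_kL_k(r).\tag{P}$$

Rule (C) is the update in Algorithm 1 of Jia (2025). Algorithm 2 there alternates ascent on $J(\cdot,r)$ with descent on the objective of (P), with $\beta_k\equiv\beta$. The pairs at which neither player can improve are the saddle points of (P). The bilevel program used to motivate that algorithm omits $L_k$ from the leader's objective, and we do not analyze it separately.

**Notations.** Let $\kappa=1/\sigma'(2B)$, so that $\kappa\ge4B^2$. For the dimension $d$ defined below and $\delta\in(0,1)$, let $\ell=\log(3BdK/\delta)$. Tildes hide logarithmic factors. All selections of maximizers are assumed measurable.

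## 3 Min–Max Preference Optimization Without an Enhancer

### 3.1 Tabular Reward Model

**Assumption 1 (Tabular RM).** $\mathcal X$ is finite and $\mathcal G=[-B,B]^{\mathcal X\times\mathcal Y}$. Moreover, $\mu(x)\ge1/m$ and $\pi^0(y|x)\ge1/A$ for all $x,y$. We set $d=mA$.

For uniform $\mu$ and $\pi^0$, $d$ is the number of parameters. In this subsection, ties between maximizers may be broken arbitrarily.

#### Learning Guarantee

**Theorem 1 (Regret bound, constrained game).** Under Assumption 1, run (C) with $\zeta_k\equiv\zeta\ge3840\,\kappa A^4d\ell^4$. With probability at least $1-4\delta$, we have $g_0\ge g_1\ge\dots\ge g_K$ and
$$\mathrm{Regret}(K)\le6A\sqrt{\kappa\ell\zeta K}.$$

**Remark 1.** The smallest admissible radius gives $\widetilde{\mathcal O}(\kappa A^3\sqrt{dK})$, and no learner improves on $\sqrt K$ (Jia 2025, Theorem 2). This radius exceeds the one used with the enhancer by a factor of order $\kappa A^4\ell^3$. We do not claim that the powers of $A$ or $\kappa$ are optimal.

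**Theorem 2 (Regret bound, penalized game).** Under Assumption 1, run (P) with $\beta_k\equiv\beta$. There is a constant $c=c(m,A,B)$ such that, with probability at least $1-4\delta$,
$$\mathrm{Regret}(K)\le c\,\ell\,\big(\beta^{-1/2}+K\beta^{1/3}\big).$$

**Theorem 3 (Regret lower bound, penalized game).** Take one prompt, two responses and uniform $\pi^0$. For every $K$ and $\beta$, there is a tabular $r^\star$ on which (P) with $\beta_k\equiv\beta$ satisfies
$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\big\{K,\ \beta^{-1/2}+K\beta^{1/3}\big\},$$
where $c>0$ is universal.

**Remark 2.** The best weight is $\beta\asymp K^{-6/5}$, which gives $K^{3/5}$. The intuition is that (P) reuses every old comparison in every episode, so the policy moves like an integrated random walk. Removing a clearly bad response takes $\beta^{-1/2}$ episodes. Noise alone makes the policy deterministic after $\beta^{-2/3}$ episodes, leaving gaps of order $\beta^{1/3}$ unresolved.

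**Corollary 1 (Averaged likelihood).** Under Assumption 1, rule (P) with $\beta_k=\eta/k$ and a suitable $\eta$ has regret $\widetilde{\mathcal O}(\kappa A^3\sqrt{dK})$ with probability at least $1-4\delta$.

### 3.2 Linear Reward Model

**Assumption 2 (Linear RM).** $\mathcal G=\{\langle\theta,\phi\rangle:\theta\in\Theta\}$ with $\|\phi(x,y)\|_2\le1$. The set $\Theta\subset\mathbb R^d$ is compact and convex, lies in the ball of radius $B$, and contains $0$ in its interior.

After rescaling, this includes the token-level RM of Jia (2025), in dimension $dH$. Let $\Sigma(\pi)=\mathbb E[\psi\psi^\top]$, where $\psi=\phi(x,y^0)-\phi(x,y^1)$ and both responses are drawn from $\pi$. Let $\rho(\pi,\pi')=\mathbb E_x\mathrm{TV}(\pi(\cdot|x),\pi'(\cdot|x))$. Many policies now share the same mean features, so a tie-breaking rule is needed.

**Assumption 3 (Coverage and ties).** $\Sigma(\pi^0)\succeq\lambda I$ for some $\lambda>0$. Among the maximizers, $\pi^k$ is one closest to $\pi^{k-1}$ in $\rho$.

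A closest maximizer exists by weak-* compactness.

#### Learning Guarantee

**Theorem 4 (Regret bound, penalized game).** Under Assumptions 2 and 3, run (P) with $\beta_k\equiv\beta$. There is a constant $c=c(d,B,\lambda)$ such that, with probability at least $1-2\delta$,
$$\mathrm{Regret}(K)\le c\,\ell\,\big(\beta^{-1/2}+K\beta^{1/4}\big).$$
In particular, $\beta=K^{-4/3}$ gives $\widetilde{\mathcal O}(K^{2/3})$.

**Theorem 5 (Regret lower bounds).** There is a universal $c>0$ with the following property. For every $K$ and each deterministic schedule below, some instance satisfying Assumptions 2 and 3, with $d=2$, two responses and $\lambda=1/8$, obeys the stated bound.

1. Rule (C) with nondecreasing $\zeta_k$ has $\mathbb E[\mathrm{Regret}(K)]\ge cK$.
2. Rule (P) with $\beta_k\equiv\beta$ has $\mathbb E[\mathrm{Regret}(K)]\ge c\min\{K,\beta^{-1/2}+K\beta^{1/4}\}$.
3. Rule (P) with nondecreasing $k\beta_k$ has $\mathbb E[\mathrm{Regret}(K)]\ge cK^{2/3}$.

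**Remark 3.** A tabular RM can settle one prompt and remain indifferent on another. In the instances of Theorem 5, every nonzero linear RM has a strict preference on almost every prompt. Settling the easy prompts therefore ends exploration on the hard ones. By part 3, averaging the likelihood does not repair this.

For comparison, we record a guarantee for the penalized game with the enhancer. Let $z(\pi)=\mathbb E_\pi[\phi]$, let $\psi_s$ be the feature difference in episode $s$, and let $\hat\Sigma_k=4I+\sum_{s<k}\psi_s\psi_s^\top$.

**Theorem 6 (Regret bound with the enhancer).** Under Assumption 2, draw $y_k^0$ instead from a maximizer of $\|z(\pi)-z(\pi^{k-1})\|_{\hat\Sigma_k^{-1}}$. For every constant weight $\beta\ge B/K$, rule (P) has regret $\mathcal O(d\ell\sqrt{\kappa K})$ with probability at least $1-2\delta$.

## 4 Related Work

**Relative pessimism.** Maximizing the worst-case improvement over a fixed baseline is an established offline method (Ghavamzadeh, Petrik, and Chow 2016; Cheng et al. 2022). Zhan et al. (2024) use the constrained form with preferences, and Liu et al. (2024) use the penalized form. Jia (2025) combines a moving baseline with an enhancer like that of Xiong et al. (2024). On fixed data, (P) is a Bregman iteration (Osher et al. 2005), and our inequality (1) and the likelihood comparison in Proposition 4 have counterparts in that theory.

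**Learning without explicit exploration.** Banihashem et al. (2023) prove linear regret for agents that maximize a pessimistic index. Slivkins, Xu, and Zuo (2025) characterize when greedy play succeeds in structured bandits. In RLHF, Wu et al. (2025), Kim et al. (2026) and Kang (2026) analyze on-policy updates whose randomness is maintained by KL regularization. Their guarantees concern the regularized target or the top-ranked response. Our updates have no regularizer, and we measure the unregularized regret of the policies that generate the data.

**Elimination and absorption.** With two responses, (C) acts like action elimination (Even-Dar, Mannor, and Mansour 2006). Absorption at the wrong action is familiar from learning automata (Lamberton, Pagès, and Tarrès 2004), and $2/3$ is the classical explore-then-commit exponent. We know of no earlier regret analysis of the bootstrapped games (C) and (P) without an enhancer.

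## 5 Conclusion

Without the enhancer, the two forms of the PbPO game have regret exponents $1/2$ and $3/5$ for tabular RMs, and $1$ and $2/3$ for linear RMs. The enhancer thus hides a polynomial difference between the game that is analyzed and the game that is run. Our results concern exact solutions over all policies. Inexact gradient training and the optimal dependence on the remaining parameters are left open.

# Appendix

Lemma 1 in Appendix C attaches to each update an RM $r_k$, for which $\pi^k$ is greedy, and a weight $\beta_k\ge0$. Under (C), this weight is a Lagrange multiplier. Put
$$\Gamma=5d\ell,\qquad \Lambda_k=L_k(r^\star)-L_k(r_k),\qquad \mathcal E_k=\sum_{s\le k}\big(D_s(r^\star-r_k)\big)^2 .$$
Lemma 1 gives (1) below. All upper bounds are proved on the event of Lemma 2, which gives (2):
$$g_{k-1}-g_k\ge\beta_k\Lambda_k,\tag{1}$$
$$\Lambda_k\ge\mathcal E_k/(4\kappa)-\Gamma.\tag{2}$$
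A comparison is *informative* if its two responses differ.

## A Proofs for the Tabular Reward Model

Fix an optimal response $y^\star(x)$ at each prompt, and let $\Delta(x,y)=r^\star(x,y^\star(x))-r^\star(x,y)$. Among the first $k$ episodes, let $N_k(x)$ count those with prompt $x$. Let $n_k(x,y)$ count those with $(x_s,y_s^0,y_s^1)=(x,y^\star(x),y)$. Put $t_k=k+\Gamma$ and $W=16\kappa A^2\ell$. The upper bounds in this section also use the event of Lemma 3.

If $\pi^k(y|x)>0$, then $r_k(x,y)\ge r_k(x,y^\star(x))$. Each episode counted by $n_k(x,y)$ then has $D_s(r^\star-r_k)\ge\Delta(x,y)$. Hence
$$\mathcal E_k\ge\sum_{(x,y):\ \pi^k(y|x)>0}n_k(x,y)\,\Delta(x,y)^2.\tag{3}$$

**Proposition 1 (Slow extinction).** Under either rule, for all $k\le K$, $x$ and $y$,
$$\pi^k(y|x)\ge\pi^{k-1}(y|x)-\beta_k\big(t_k\Delta(x,y)+\sqrt{\Gamma t_k}\big).$$

*Proof.* Fix $x$ and drop it from the arguments. Adding a constant to $r(x,\cdot)$ does not change the objective in Lemma 1(b). We may therefore replace the constraint at $x$ by $\max r-\min r\le2B$, and normalize $\max r_k=\max r^\star=0$. Let $v=r^\star-r_k$, and define
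$$S=\{y\}\cup\{y':r_k(y')<0,\ v(y')\ge0\},\qquad h=\mathbf 1_{\{x\}\times S}.$$

The function $r_k+th$ is feasible for small $t>0$. Indeed, if the constraint is tight, every minimizer $y'$ of $r_k$ has $r_k(y')=-2B\le r^\star(y')$, and so lies in $S$. First-order optimality gives
$$\mu(x)\big(\pi^k(S)-\pi^{k-1}(S)\big)\ge\beta_k\sum_{s\le k}\big(o_s-\sigma(D_sr_k)\big)D_sh .$$
Since $\pi^k$ is supported on $\{r_k=0\}$, the left side is at most $\mu(x)(\pi^k(y)-\pi^{k-1}(y))$.

By the mean value theorem, the sum on the right equals
$$\sum_{s\le k}\big(o_s-\sigma(D_sr^\star)\big)D_sh+\sum_{s\le k}w_s\,D_sv\,D_sh,\qquad w_s\in[0,\tfrac14].$$
The first term is at least $-\sqrt{N_k(x)A\ell}$ by Lemma 3(c). For the second, $v\ge-\Delta(x,y)$ on $S$ and $v\le0$ off $S$, so it is at least $-N_k(x)\Delta(x,y)/4$. Finally, Lemma 3(a) gives $N_k(x)\le2\mu(x)t_k$. Divide by $\mu(x)$ and use $2A\ell/\mu(x)\le\Gamma$. ∎

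**Proposition 2 (Regret while the optimum survives).** Let $n\le K$. If $\pi^j(y^\star(x)|x)\ge1/(2A)$ for all $x$ and all $j<n$, then
$$\mathrm{Regret}(n)^2\le W\sum_{k\le n}(\Lambda_k+2\Gamma).$$

*Proof.* Let $z_k(x,y)=\mu(x)\pi^k(y|x)$ and $Z_k=\sum_{j=0}^kz_j$. For $k\le n$, Lemma 3(b) gives $n_k\ge Z_{k-1}/(4A)-\ell$, so $Z_k\le4A(n_k+2\ell)$. By (3), (2) and $\Delta^2\le\kappa$,
$$\sum_{z_k(x,y)>0}Z_k\Delta^2\le4A(\mathcal E_k+2\kappa d\ell)\le16\kappa A(\Lambda_k+2\Gamma).$$
Also $z_k\le\mu(x)$ and $z_k/Z_k\le\log(Z_k/Z_{k-1})$. Therefore
$$\sum_{k=1}^n\sum_{x,y}\frac{z_k^2}{Z_k}\le\sum_{x,y}\mu(x)\log\frac{Z_n}{Z_0}\le A\log\big(A(K+1)\big)\le A\ell .$$
Apply Cauchy–Schwarz to $\mathrm{Regret}(n)=\sum_{k,x,y}z_k\Delta$. ∎

**Proof of Theorem 1.** Since $r_k\in\mathcal R_k$, we have $\Lambda_k\le\zeta$. Lemma 2 gives $\max L_k\le L_k(r^\star)+\Gamma$. If $\beta_k>0$, the likelihood constraint is tight, so $\Lambda_k\ge\zeta-\Gamma\ge\zeta/2$. By (1), in all cases,
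$$g_{k-1}-g_k\ge\beta_k\zeta/2\ge0.\tag{4}$$

We verify the hypothesis of Proposition 2 by induction on $n$. It holds for $n=1$. If it holds for $n$, then
$$kg_k\le\mathrm{Regret}(k)\le\sqrt{2W\zeta k}\qquad(k\le n).\tag{5}$$
Together with $g_{k-1}^2\le\kappa$, this gives $g_{k-1}^2t_k\le2W\zeta+\kappa(1+\Gamma)\le3W\zeta$ for $k\le n$. Summation by parts and $\sqrt{t_k}-\sqrt{t_{k-1}}\le1/\sqrt{t_k}$ yield
$$\sum_{k\le n}(g_{k-1}-g_k)\sqrt{t_k}\le g_0\sqrt{t_1}+\sum_{k=2}^n\frac{g_{k-1}}{\sqrt{t_k}}\le\sqrt{3W\zeta}\,(1+\log K)\le\ell\sqrt{3W\zeta}.$$
By Proposition 1 and (4), the probability of $y^\star(x)$ falls by at most $2\ell\sqrt{3W\Gamma/\zeta}$ over the first $n$ episodes. This is at most $1/(2A)$ by the choice of $\zeta$, which completes the induction. Now take $k=K$ in (5). ∎

**Proof of Theorem 2.** Set $Q=128\kappa dA$ and $T(\gamma)=(16A\beta\gamma)^{-1/2}$. Define $\varepsilon=(16AQ^2\Gamma^2\beta)^{1/3}$, so that $T(\varepsilon)\varepsilon^2=Q\Gamma$. For $\gamma\in[\varepsilon,2B]$ we then have $T(\gamma)\gamma^2\ge Q\Gamma$ and $T(\gamma)\ge128dA\Gamma$.

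**Step 1.** We show that every response with gap $\Delta=\Delta(x,y)\ge\varepsilon$ is compared with the optimum many times. Write $T=T(\Delta)$ and let $T\le k\le K$. By Proposition 1, up to episode $T$ each of $y$ and $y^\star(x)$ loses probability at most
$$\beta T\big(2T\Delta+\sqrt{2\Gamma T}\big)\le4\beta T^2\Delta=\frac1{4A}.$$
Both therefore keep probability at least $1/(2A)$. Lemma 3(b) gives $n_k(x,y)\ge T/(8dA)-\ell\ge T/(16dA)$. If $\pi^k(y|x)>0$, then (2) and (3) imply
$$\Lambda_k\ge2T\Delta^2/Q-\Gamma\ge T\Delta^2/Q.$$

**Step 2.** Let $U(\gamma)=16AQ\,T(\gamma)$. Suppose $g_k\ge\gamma\ge\varepsilon$ and $k\ge U(\gamma)$. Some pair in the support of $\pi^k$ has gap $\Delta\ge\gamma$. For this pair, $T(\Delta)\le k$ and $T(\Delta)\Delta^2\ge T(\gamma)\gamma^2$. Step 1 and (1) give
$$g_{k-1}-g_k\ge\beta T(\gamma)\gamma^2/Q=\gamma/U(\gamma).$$
By Lemma 4, $\mathrm{Regret}(K)\le\varepsilon K+88Q\sqrt{2AB/\beta}$. ∎

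**Proof of Theorem 3.** Call the responses $+$ and $-$. Let $p_k=\pi^k(+)$ and $u=r(+)-r(-)$. Let $V_k$ be the number of informative comparisons won by $+$, minus the number lost. Then $L_k'(0)=V_k/2$.

On $\mathbb R$, the concave function $p\mapsto\min_u\{(p-p_{k-1})u-\beta L_k(u)\}$ is at most $-\beta L_k(0)$. Equality holds exactly when $u=0$ is a minimizer, that is, when $p=p_{k-1}+\beta V_k/2$. Hence
$$p_k=\mathrm{clip}_{[0,1]}\big(p_{k-1}+\beta V_k/2\big).$$
When $p_k$ first reaches an endpoint, $V_k$ points outward and stops changing. Both endpoints are therefore absorbing.

**Step 1.** Let the true gap be $u=1$. For $k\le(2\beta)^{-1/2}$ we have $p_k\le\frac12+\beta k^2/2\le\frac34$. The regret is thus at least $\frac14\min\{K,\lfloor(2\beta)^{-1/2}\rfloor\}$.

**Step 2.** Let the true gap be $0$, and put $j=\lfloor(4\beta)^{-2/3}\rfloor+1$. The increments of $V$ are conditionally symmetric and lie in $\{0,\pm1\}$. Thus $\mathbb EV_k^2\le k$ and $\mathbb EV_k^4\le3k^2$. For $k<j$, it follows that $\mathbb E|p_k-\frac12|\le\beta k^{3/2}/2\le\frac18$. Since $2p(1-p)\ge\frac12-|p-\frac12|$,
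$$\mathbb EV_j^2=\sum_{k=0}^{j-1}\mathbb E[2p_k(1-p_k)]\ge3j/8 .$$
The Paley–Zygmund inequality gives $\mathbb P(V_j^2\ge j/8)\ge1/48$.

Condition on such a history, and assume by symmetry that $V_j=v>0$. The martingale $V_k-\lfloor v/2\rfloor$, stopped at zero, starts from some $M\ge v/2$. After $48j\le384v^2$ further steps, it has mean $M$ and second moment at most $M^2+384v^2$. By Cauchy–Schwarz, it is still positive with probability at least $1/1537$.

In that case, each of these steps raises $p$ by at least $\beta v/4$ until absorption, and $48j\cdot\beta v/4>1$. So the event $F$ of absorption by episode $n=49j$ has probability at least $q=10^{-5}$.

**Step 3.** Let $r^\pm$ have gaps $\pm\Delta$ with $\Delta=q/\sqrt n$. By Lemma 6(d) and Pinsker's inequality, $\mathbb P_+(F)\ge q-\Delta\sqrt n/4=3q/4$. Lemma 5 shows that one of $r^\pm$ has expected regret at least $K\Delta q/32\ge c'K\min\{1,\beta^{1/3}\}$. Combining this with Step 1 proves the theorem. ∎

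**Proof of Corollary 1.** Take $1/\eta=2A(2\sqrt{\Gamma K}+\Gamma\ell)$. Then $\sum_{k\le K}\beta_k\sqrt{\Gamma t_k}\le1/(2A)$, so Proposition 1 verifies the hypothesis of Proposition 2. Write $R=\mathrm{Regret}(K)$. By (1),
$$\eta\sum_k\Lambda_k\le\sum_kk(g_{k-1}-g_k)\le2B+R.$$
Hence $R^2\le W(2B+R)/\eta+2W\Gamma K$, and so $R\le2B+2W/\eta+\sqrt{2W\Gamma K}$. This is the claim for $K\ge d$. For $K<d$, use $R\le2BK$. ∎

## B Proofs for the Linear Reward Model

We identify RMs with their parameters and write $z_k=z(\pi^k)$. Note that $\nabla L_k(0)=\sum_{s\le k}(o_s-\frac12)\psi_s$ has norm at most $k$. Every policy is greedy for $\theta=0$, and $0$ is interior to $\Theta$. Therefore $(\pi,0)$ is a saddle point of (P) if and only if
$$z(\pi)=z_{k-1}+\beta_k\nabla L_k(0).\tag{6}$$

**Proposition 3 (Warm-up).** Run (P) under Assumptions 2 and 3. Let $T\ge0$ be the largest integer with $\sum_{k\le T}k\beta_k\le\lambda^2/64$. For all $k\le T$,
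$$\rho(\pi^k,\pi^0)\le\lambda/16,\qquad\Sigma(\pi^k)\succeq(\lambda/2)I.$$

*Proof.* Since $\|\psi\|\le2$, we have $\lambda\le4$ and $\|\Sigma(\pi)-\Sigma(\pi')\|\le8\rho(\pi,\pi')$. The first claim thus implies the second.

Assume both claims up to $k-1$. Let $w=2\beta_k\Sigma(\pi^{k-1})^{-1}\nabla L_k(0)$, so that $\|w\|\le4k\beta_k/\lambda\le1/4$. With $\bar\phi(x)$ the mean feature of $\pi^{k-1}$ at $x$, define the policy
$$\tilde\pi(y|x)=\pi^{k-1}(y|x)\big(1+\langle w,\phi(x,y)-\bar\phi(x)\rangle\big).$$
Its mean feature is $z_{k-1}+\frac12\Sigma(\pi^{k-1})w$, so it is a maximizer by (6). The tie-breaking rule gives $\rho(\pi^k,\pi^{k-1})\le\rho(\tilde\pi,\pi^{k-1})\le\|w\|$. Summing these bounds proves the claim for $k$. ∎

**Proposition 4 (Collapse).** Under Assumptions 2 and 3, suppose that for each $\theta\ne0$, the function $\langle\theta,\phi(x,\cdot)\rangle$ has a unique maximizer for almost every $x$. Let $\tau$ be the first episode in which $0$ is not an optimal strategy of the RM player.

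1. Under (C) with nondecreasing $\zeta_k$, we have $\pi^k=\pi^0$ for $k<\tau$ and $\pi^k=\pi^\tau$ for $k\ge\tau$.
2. Under (P), $\pi^k$ satisfies (6) for $k<\tau$.

In both cases, almost surely no comparison after episode $\tau$ is informative.

*Proof.* Consider (C). If $0\in\mathcal R_k$, the game has value $0$. Then $0$ and $\pi^{k-1}$ are optimal strategies, and the policy is kept. So $\tau$ is the first episode with $0\notin\mathcal R_\tau$.

At that episode $\theta_\tau\neq0$, and $\pi^\tau$ is its unique, deterministic greedy policy. Uninformative comparisons only subtract $\log2$ from the likelihood, so $\theta_\tau$ stays in the confidence set. Every other policy then has negative worst-case improvement, and $\pi^\tau$ is kept forever.

Consider (P). The claim for $k<\tau$ follows from the characterization (6). The optimal strategies of the RM player are the minimizers of
$$\Phi_k(\theta)=\max_\pi J(\pi,\theta)-J(\pi^{k-1},\theta)-\beta_kL_k(\theta).$$
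Suppose $0$ is not a minimizer. Then $\theta_k\ne0$ and $\pi^k$ is deterministic. Moreover,
$$-\beta_kL_k(\theta_k)\le\Phi_k(\theta_k)<\Phi_k(0)=-\beta_kL_k(0).$$
The next comparison is uninformative, so $L_{k+1}(\theta_k)>L_{k+1}(0)$. Since $\pi^k$ is greedy for $\theta_k$, we get $\Phi_{k+1}(\theta_k)=-\beta_{k+1}L_{k+1}(\theta_k)<\Phi_{k+1}(0)$. Induction completes the proof. ∎

**Proof of Theorem 4.** Take $T$ from Proposition 3. Then $T\le\lambda/\sqrt{32\beta}<T+2$. If $T>K$ or $T<(32d/\lambda)^2\ell$, the bound follows from $\mathrm{Regret}(K)\le2BK$.

Otherwise, apply Lemma 6(b) to each entry of $\sum_{s\le T}(\psi_s\psi_s^\top-\Sigma(\pi^{s-1}))$. With probability at least $1-\delta$, this matrix has norm at most $8d\sqrt{T\ell}\le T\lambda/4$. By Proposition 3, $\sum_{s\le T}\psi_s\psi_s^\top\succeq(T\lambda/4)I$.

Let $z^\star$ be the mean feature of an optimal policy. Since $\pi^k$ is greedy for $\theta_k$,
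$$g_k\le\langle\theta^\star-\theta_k,z^\star-z_k\rangle\le2\|\theta^\star-\theta_k\|.\tag{7}$$
Thus $\mathcal E_k\ge T\lambda g_k^2/16$ for $k\ge T$. Put $\varepsilon=\sqrt{128\kappa\Gamma/(T\lambda)}$. If $k\ge T$ and $g_k\ge\varepsilon$, then (1) and (2) give
$$g_{k-1}-g_k\ge\beta T\lambda g_k^2/(128\kappa).$$
Lemma 4 applies with $U(\gamma)=CT/\gamma$, where $C=\max\{2B,128\kappa/(\beta T^2\lambda)\}$ is bounded in terms of $B$ and $\lambda$. It yields $\mathrm{Regret}(K)\le\varepsilon K+1+11CT\log(2BK)$, which has the stated order. ∎

**Proof of Theorem 5.** Let $0<4\omega\le\Delta\le1/4$. Prompts are unit vectors in $\mathbb R^2$. The distribution $\mu$ is uniform on two arcs: the *easy* arc $\|x-e_1\|\le\omega$ and the *hard* arc $\|x-e_2\|\le\omega$. Let $\phi(x,\pm)=\pm x/2$, let $\Theta$ be the disc of radius $2$, and let $\pi^0$ be uniform. Then $\Sigma(\pi^0)=\frac12\mathbb E[xx^\top]\succeq I/8$. Proposition 4 applies because $\mu$ has no atoms.

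We use the parameters $\theta^\pm=(1,\pm\Delta)$. On easy prompts, response $+$ is better by at least $7/8$ under both. On hard prompts, the two parameters prefer opposite responses, each by at least $\Delta/2$. They therefore satisfy the conditions of Lemma 5.

**Part 1.** Take $\Delta=1/4$ and $\theta'=t(1,-2)$. Consider the expected log-likelihood ratio of $\theta'$ against $0$, for one comparison generated by $\pi^0$ under $\theta^+$. As $\omega\to0$, its derivative at $t=0$ tends to
$$\tfrac14\big[(\sigma(1)-\tfrac12)-2(\sigma(\tfrac14)-\tfrac12)\big]>0.$$
Fix small universal $\omega$ and $t$ for which the expectation is positive.

The first $\tau$ comparisons are an initial segment of an i.i.d. stream generated by $\pi^0$. By the strong law of large numbers, there is a universal $n_0$ such that, with $\mathbb P_+$-probability at least $3/4$, this stream satisfies
$$L_k(\theta')\ge L_k(0)+\log2\quad\text{for all }k\ge n_0.\tag{8}$$

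Suppose first that $\mathbb P_+(\tau\le n_0)\ge1/2$. The likelihood ratio of $\theta^-$ to $\theta^+$ is at least $\sigma(-2)$ per episode. The first bound of Lemma 5, with $F=\{\tau\le n_0\}$, then gives linear regret under one of the two parameters.

Otherwise, with probability at least $1/4$, both $\tau>n_0$ and (8) hold. We work on this event. If $\tau<\infty$, then $0\in\mathcal R_{\tau-1}$, $L_\tau\le L_{\tau-1}$ and $L_\tau(0)=L_{\tau-1}(0)-\log2$. Therefore
$$\max L_\tau\le L_\tau(0)+\log2+\zeta_\tau\le L_\tau(\theta')+\zeta_\tau .$$
So $\theta'\in\mathcal R_\tau$. The game has nonnegative value and $z_0=0$, which forces $z_{\tau,1}\ge2z_{\tau,2}$.

Let $a$ and $b$ be the $\mu$-integrals of $\pi^\tau(+|x)-\frac12$ over the easy and hard arcs. Then $a\le1/4$ and $\|z_\tau-(a,b)\|\le\omega/2$. Hence $b\le1/8+\omega\le3/16$. A hard prompt is thus drawn and answered wrongly with probability $1/4-b\ge1/16$. The same is true of $\pi^0$. By Proposition 4, $g_k\ge1/128$ for all $k$, whether or not $\tau$ is finite.

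**Parts 2 and 3.** Take $T$ from Proposition 3 with $\lambda=1/8$, and put $j=T+1$. Since $k\beta_k$ is nondecreasing, $k\beta_k>2^{-12}/j$ for all $k\ge j$. For a large universal integer $C_0$, the choice $n=C_0j$ therefore gives
$$\frac j{240}\sum_{k=j+1}^n\beta_k>1.\tag{9}$$
Set $\Delta=1/(60\sqrt n)$ and $\omega=1/(240n)$, and work under $\theta^+$.

For $k\le T$, Proposition 3 gives $\rho(\pi^k,\pi^0)\le1/128$. Hence $g_k\ge\frac78(\frac14-\frac1{128})\ge\frac15$, and the regret is at least $\min\{K,T\}/5$.

Next, let $V_k$ be the wins minus the losses of $+$ in informative comparisons on easy prompts. Response $+$ wins each such comparison with probability at least $\sigma(7/8)\ge2/3$. Each of the first $j$ episodes produces one with conditional probability at least $\frac14-\frac2{128}\ge\frac15$. Thus $\mathbb EV_j\ge j/15$. As $V_j\le j$, it follows that $\mathbb P_+(V_j\ge j/30)\ge1/30$.

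The process $2^{-V_k}$ is a supermartingale. Given $V_j\ge1$, Lemma 6(a) shows that $V$ ever drops to $V_j-\lceil V_j/2\rceil$ with probability at most $1/2$. So with probability at least $1/60$, we have $V_k\ge j/60$ for all $k\ge j$.

The first coordinate of $\nabla L_k(0)$ is within $k\omega/2$ of $V_k/2$. On the last event, it is therefore at least $j/240$ for $j\le k\le n$. If also $\tau>n$, then (6) and (9) move $z$ by more than $1$, which is impossible because $\|z\|\le1/2$. Hence $\mathbb P_+(\tau\le n)\ge1/60$.

By Lemma 5, one of $\theta^\pm$ has expected regret at least $K\Delta/960$. The larger of the two expected regrets is thus at least
$$c'\max\Big\{\min\{K,T\},\ \frac K{\sqrt{T+1}}\Big\}\ge cK^{2/3}.$$
This proves part 3. For a constant weight, $T+1\asymp1+\beta^{-1/2}$, and the left side gives part 2. ∎

**Proof of Theorem 6.** Let $w_k=\max_\pi\|z(\pi)-z_{k-1}\|_{\hat\Sigma_k^{-1}}$. By Jensen's inequality, $w_k^2$ is at most the conditional mean of $\|\psi_k\|_{\hat\Sigma_k^{-1}}^2\in[0,1]$. Lemmas 6(c) and 7 give $\sum_kw_k^2\le6d\ell$ with probability at least $1-\delta$.

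The first inequality in (7) gives $g_k\le2w_k\|\theta^\star-\theta_k\|_{\hat\Sigma_k}$. By (2),
$$\|\theta^\star-\theta_k\|_{\hat\Sigma_k}^2\le16B^2+\mathcal E_k\le4\kappa(\Lambda_k+2\Gamma).$$
Summing (1) gives $\sum_k\Lambda_k\le2B/\beta$. Cauchy–Schwarz now yields $\mathrm{Regret}(K)^2\le192\kappa d\ell(B/\beta+\Gamma K)$. ∎

## C Supporting Lemmas

Lemmas 1 and 2 hold for both RM classes and for any rule that selects the compared responses.

**Lemma 1 (Saddle point).** For each update there are $r_k\in\mathcal G$ and $\beta_k\ge0$ such that:

- (a) $\pi^k$ maximizes $J(\cdot,r_k)$.
- (b) $r_k$ minimizes $J(\pi^k,r)-J(\pi^{k-1},r)-\beta_kL_k(r)$ over $\mathcal G$.

Under (P), $\beta_k$ is the prescribed weight. Under (C), $r_k\in\mathcal R_k$, and $\beta_k>0$ only if $L_k(r_k)=\max L_k-\zeta_k$. Inequality (1) holds in both cases.

*Proof.* The payoff depends on $\pi$ through its mean feature, with one-hot features in the tabular case. Mean features form a compact convex set. The payoff is continuous, linear in the mean feature and convex in $r$. By the minimax theorem, $\pi^k$ forms a saddle point with every optimal strategy $r_k$ of the RM player. This proves (a), and also (b) for (P).

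Under (C), the maximum likelihood estimate satisfies the likelihood constraint strictly. Slater's condition then supplies the multiplier and complementary slackness.

Finally, comparing $r_k$ with $r^\star$ in (b) gives
$$g_{k-1}-g_k\ge J(\pi^k,r_k)-J(\pi^{k-1},r_k)+\beta_k\Lambda_k.$$
The difference of values is nonnegative by (a). ∎

**Lemma 2 (Likelihood concentration).** With probability at least $1-\delta$, for all $k\le K$ and $r\in\mathcal G$,
$$L_k(r^\star)-L_k(r)\ge\frac1{4\kappa}\sum_{s\le k}\big(D_s(r^\star-r)\big)^2-\Gamma .$$

*Proof.* We use the standard Hellinger argument. The function $f(t)=\log(1+e^t)$ is $1/\kappa$-strongly convex on $[-2B,2B]$. Bernoulli laws with logits $a,b$ in this interval therefore have Hellinger affinity
$$\exp\Big(f\big(\tfrac{a+b}2\big)-\tfrac{f(a)+f(b)}2\Big)\le e^{-(a-b)^2/(8\kappa)}.$$
So for fixed $r$, the process
$$\exp\Big(\tfrac12\big(L_k(r)-L_k(r^\star)\big)+\tfrac1{8\kappa}\textstyle\sum_{s\le k}\big(D_s(r^\star-r)\big)^2\Big)$$
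is a supermartingale. Apply Lemma 6(a) on a sup-norm $1/K$-net of $\mathcal G$, of size at most $(3BK)^d$. This proves the bound on the net with $2d\ell$ in place of $\Gamma$. Passing to an arbitrary $r$ changes $L_k$ by at most $2$, and the quadratic term by at most $16B/(4\kappa)\le1$. ∎

**Lemma 3 (Tabular counts).** Under Assumption 1, with probability at least $1-3\delta$, the following hold for all $k\le K$, $x$, $y$ and $S\subseteq\mathcal Y$:

- (a) $N_k(x)\le2\mu(x)k+\ell$.
- (b) $n_k(x,y)\ge\frac12\sum_{j=0}^{k-1}\mu(x)\pi^j(y^\star(x)|x)\pi^j(y|x)-\ell$.
- (c) $\sum_{s\le k}(o_s-\sigma(D_sr^\star))D_s\mathbf 1_{\{x\}\times S}\ge-\sqrt{N_k(x)A\ell}$.

*Proof.* Parts (a) and (b) follow from Lemma 6(c) and union bounds over at most $d$ events each. For (c), apply Lemma 6(b) to the first $n$ visits to $x$. Each triple $(x,S,n)$ fails with probability at most $e^{-2A\ell}$, and $m2^AKe^{-2A\ell}\le\delta$. ∎

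**Lemma 4 (Summing a descent inequality).** Let $g_0,\dots,g_K\in[0,2B]$ and $\varepsilon>0$. Let $U(\gamma)=C\gamma^{-a}$ with $a\ge1/2$ and $U\ge1$ on $[\varepsilon,2B]$. Suppose that, for $\gamma\in[\varepsilon,2B]$, the conditions $k\ge U(\gamma)$ and $g_k\ge\gamma$ imply $g_{k-1}\ge g_k+\gamma/U(\gamma)$. Then
$$\sum_{k=1}^Kg_k\le\varepsilon K+\int_0^{2B}\min\{K,11U(\gamma)\}\,d\gamma .$$

*Proof.* Let $N(\gamma)$ be the last $k\ge1$ with $g_k\ge\gamma$, or $0$ if there is none. Fix $\gamma\in[\varepsilon,2B]$. If $N(\gamma)\ge3U(\gamma)$, apply the hypothesis backwards $\lceil U(\gamma)\rceil\le2U(\gamma)$ times. This reaches an index with $g\ge2\gamma$. In all cases, therefore, $N(\gamma)\le N(2\gamma)+3U(\gamma)$.

Since $N$ vanishes above $2B$, iteration gives $N(\gamma)\le3U(\gamma)/(1-2^{-1/2})\le11U(\gamma)$. Finally, $\sum_kg_k=\int_0^{2B}\#\{k:g_k\ge\gamma\}\,d\gamma$. ∎

**Lemma 5 (Cost of an early collapse).** Suppose that the suboptimalities of each policy under $r^+$ and $r^-$ sum to at least $\Delta/4$. Suppose also that $|D_s(r^+-r^-)|\le2\Delta$ always. Let $F$ be an event determined by the first $n$ episodes, on which no later comparison is informative. Then
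$$\mathbb E_+[\mathrm{Regret}(K)]+\mathbb E_-[\mathrm{Regret}(K)]\ge\frac{K\Delta}4\int_F\min(d\mathbb P_+,d\mathbb P_-)\ge\frac{K\Delta}4\Big(\mathbb P_+(F)-\frac{\Delta\sqrt n}2\Big).$$
The integral is over histories of length $n$. If $n>K$, the algorithm is continued to episode $n$.

*Proof.* Given a history in $F$, later labels are fair coins, so the future has the same law under both RMs. Along any sequence of policies, the two regrets sum to at least $K\Delta/4$. This proves the first inequality. By Lemma 6(d), the two laws of the first $n$ episodes have KL divergence at most $n\Delta^2/2$. Pinsker's inequality gives the second. ∎

## D Technical Lemmas

**Lemma 6 (Standard inequalities).**

- (a) (Ville) A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
- (b) (Azuma–Hoeffding) A sum of $n$ martingale differences, each in a predictable interval of length $b$, exceeds $t$ with probability at most $e^{-2t^2/(nb^2)}$.
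- (c) Let $X_s\in[0,1]$ be adapted, with conditional means $p_s$. Each of the following holds for all $k$ with probability at least $1-\delta$:
$$\sum_{s\le k}X_s\le2\sum_{s\le k}p_s+\log\tfrac1\delta,\qquad\sum_{s\le k}X_s\ge\tfrac12\sum_{s\le k}p_s-\log\tfrac1\delta.$$
- (d) $\mathrm{KL}(\mathrm{Ber}(\sigma(a)),\mathrm{Ber}(\sigma(b)))\le(a-b)^2/8$.

Part (c) follows from (a) and $\mathbb E[e^{\pm X_s}\mid\text{past}]\le\exp((e^{\pm1}-1)p_s)$. Part (d) follows from $\sigma'\le1/4$.

**Lemma 7 (Elliptical potential; Abbasi-Yadkori, Pál, and Szepesvári 2011).** If $\psi_k\in\mathbb R^d$, $\|\psi_k\|\le2$ and $\hat\Sigma_k=4I+\sum_{s<k}\psi_s\psi_s^\top$, then
$$\sum_{k\le K}\|\psi_k\|_{\hat\Sigma_k^{-1}}^2\le2d\log(1+K/d).$$
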